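\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}

\title{Branched Rollouts Are Minimax Optimal in\\ Lipschitz Model-Based Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-based reinforcement learning (MBRL) often evaluates a new policy by running the learned model for $k$ steps from real states. Existing analyses bound the error of this branched rollout from above, which does not show that any length is best or that branching is the right way to use the model. We answer both questions for Lipschitz systems with errors measured in Wasserstein distance. For any nondecreasing growth of the model error along a branch, we give an explicit length $k^*$ whose rollout attains the exact minimax error among all estimators that use the real data and the model. This length does not depend on the discount factor. For bounded rewards the result holds, after clipping, without any contraction assumption. We also reduce the policy-shift term in the branched-rollout theorem of Tan et al.\ (2020) by a factor exponential in $k$, and show that under their assumptions the new bound is attained for every $k$.
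\end{abstract}

\section{Introduction}

A model-based agent has two imperfect sources of information about a new policy. Real data come from the correct dynamics but from an old policy. Imaginary data come from the correct policy but from a biased model. Dyna-style algorithms \citep{sutton,janner,tan} combine the two by starting from a real state and simulating $k$ steps.

How large should $k$ be? \citet{janner} bound the error of this scheme in total variation. \citet[Theorem 2]{tan} give a Wasserstein bound for contracting Lipschitz systems, which remains meaningful for deterministic dynamics. In both bounds one term grows with $k$ and another decays, and this is read as support for short rollouts. However, the minimizer of an upper bound need not minimize the error. Moreover, an estimator that corrects the model with data, or mixes several lengths, might beat every branched rollout.

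We show that in the worst case no such estimator does better. The idea is to charge the error at time $t$ to the earlier transitions. A transition followed by $j$ further steps costs $v_j$ if it is taken from the data and $u_j$ if it is taken from the model. The two sequences cross at most once, so a branched rollout can pay $\min(u_j,v_j)$ for every $j$. We then construct two environments that no estimator can distinguish and that force exactly this payment.

Our setting extends that of \citet{tan}, and the results go beyond theirs in three ways.
\begin{itemize}
\item \emph{Weaker assumptions.} Errors are bounded on average and may grow along the branch. The model may be less smooth than the environment, and the data-collecting policy need not be Lipschitz. Their condition $K<1$ on the closed-loop Lipschitz constant becomes $\gamma K<1$, and it disappears for bounded rewards.
\item \emph{An exact bound.} Under their assumptions, the factor $\gamma^k$ on the policy shift becomes $(\gamma K)^{k+1}$, and the resulting bound is attained.
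\item \emph{Optimality.} Our lower bound applies to every estimator, even with unlimited real data, and it matches the upper bound including the constant.
\end{itemize}

\textbf{Contributions:} Theorem~\ref{thm:branch} sharpens and extends the branched-rollout bound. Theorem~\ref{thm:minimax}, the main result, gives the minimax error and a rollout length that attains it. Theorem~\ref{thm:val} does the same when one knows only a validation error and how fast the error can grow away from the data. In particular, a uniform bound on the model error makes $k=0$ or $k=\infty$ optimal, whereas a growing error can make an intermediate length strictly better than both.

\textbf{Related work:} Tight bounds are known for full rollouts \citep{asadi,lobel}. For branched rollouts we know only of upper bounds. Appendix~\ref{app:related} discusses these works and the origin of our tools.

\section{Preliminaries}

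We fix the notation, define the branched return, and recall the bound to be improved.

\subsection{MDP}

The state space $\cS$ and action space $\cA$ are complete separable metric spaces, and $\cS\times\cA$ carries the maximum of the two metrics. The initial law is $\mu_0$, the discount factor is $\gamma\in(0,1)$, and the reward $r(s,a)$ is known. The true transition kernel is $p$ and the learned one is $\hat p$. Data are collected by a policy $\pi_D$, and we wish to evaluate a policy $\pi$.

Put $\Pi(s)=\delta_s\otimes\pi(\cdot|s)$ and $\Pi_D(s)=\delta_s\otimes\pi_D(\cdot|s)$. Kernels act on laws from the right, so the closed-loop kernels are
\[
P=\Pi p,\qquad \hat P=\Pi\hat p,\qquad P_D=\Pi_Dp .
\]
The state at time $t$ has law $\mu_t=\mu_0P^t$ under $\pi$ and law $\rho_t=\mu_0P_D^t$ in the data. With $r_\pi(s)=\E_{a\sim\pi(\cdot|s)}r(s,a)$, the true return is $\eta=\sum_{t\ge0}\gamma^t\mu_t(r_\pi)$.

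\subsection{Branched Rollout}

To predict the reward at time $t$, a $k$-step branched rollout takes a real state from time $t-k$ and runs $\pi$ in the model. If $t<k$, it starts at time $0$. For $k\in\{0,1,\dots,\infty\}$, the branched return is therefore
\[
\eta_k=\sum_{t\ge0}\gamma^t\nu_{t,k}(r_\pi),\qquad \nu_{t,k}=\rho_{t-l}\hat P^{\,l},\quad l=\min(k,t).
\]
This is the procedure described in words by \citet{janner} and \citet{tan}.\footnote{The computation in Lemma 6 of \citet{tan} indexes time so that the model steps come first. Read literally, that process needs real transitions from imagined states, which the data do not supply. We follow their verbal definition.} The return $\eta_0$ does not use the model, and $\eta_\infty$ is the full model return.

\citet{tan} take both transition kernels to be $K_m$-Lipschitz, the policies $K_\pi$-Lipschitz and the reward $K_r$-Lipschitz, with $K=K_mK_\pi<1$. They assume that the model error is at most $\epsilon_m$ and the policy shift at most $\epsilon_\pi$ everywhere. After collecting terms, the bound in their Theorem~2 is
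\begin{equation}\label{eq:old}
\frac{K_r}{(1-\gamma)(1-\gamma K)}\Big[\gamma^k\epsilon_\pi+\gamma K_\pi\big(1-(\gamma K)^k\big)\epsilon_m\Big].
\end{equation}
Their proofs use $K_\pi$ as a Lipschitz constant of the map from a state to the state--action pair. We adopt this convention, under which $K_\pi\ge1$.

\textbf{Notation:} All laws have finite first moments, $\mu(f)=\int f\,d\mu$, and $W$ is the $1$-Wasserstein distance. A kernel $Q$ is $c$-Lipschitz if $W(Q(x),Q(y))\le c\,d(x,y)$. This includes the mixtures of $c$-Lipschitz maps used by \citet{asadi} and \citet{tan}, and all our examples are such mixtures. For $b\in[0,\infty]$, write $[x]_b=\max(-b,\min(x,b))$.

\section{The Optimal Branched Rollout}

\subsection{Model Error}

Fix constants $\hat K_m\ge K_m>0$, $K_\pi\ge1$, $K_r>0$, $\epsilon_\pi>0$ and $R\in(0,\infty]$. Fix also an \emph{error profile} $0\le\epsilon_0\le\epsilon_1\le\cdots$. Let
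\[
K=K_mK_\pi,\qquad \hat K=\hat K_mK_\pi,\qquad L=K_rK_\pi,\qquad \Delta=K_m\epsilon_\pi .
\]
If $R=\infty$, we require $\gamma K<1$, so that $\eta$ is finite. If $R<\infty$, there is no such restriction. Write $e(s,a)=W(p(\cdot|s,a),\hat p(\cdot|s,a))$. An \emph{instance} is a tuple $(\cS,\cA,\mu_0,r,\pi,\pi_D,p,\hat p)$ satisfying the following conditions.
\begin{itemize}
\item[(A1)] The maps $p,\hat p,\Pi,r$ are Lipschitz with constants $K_m,\hat K_m,K_\pi,K_r$, and $|r|\le R$.
\item[(A2)] $\E_{s\sim\rho_n}W(\pi(\cdot|s),\pi_D(\cdot|s))\le\epsilon_\pi$ for all $n\ge0$.
\item[(A3)] $(\rho_nP^j\Pi)(e)\le\epsilon_j$ for all $n,j\ge0$.
\end{itemize}
Thus $\epsilon_j$ bounds the mean one-step error after $\pi$ has acted for $j$ real steps from a data state. The assumptions of \citet{tan} imply (A1)--(A3) with $\hat K_m=K_m$, $R=\infty$ and $\epsilon_j\equiv\epsilon_m$.

\subsection{Rollout Length}

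With $u_{-1}=\epsilon_{-1}=0$, define for $j\ge0$
\begin{equation}\label{eq:uv}
u_j=\hat Ku_{j-1}+\epsilon_j-\epsilon_{j-1},\qquad v_j=\Delta K^j,\qquad w_j^*=\min(u_j,v_j).
\end{equation}
We branch at the first index where the data are at least as cheap as the model:
\begin{equation}\label{eq:kstar}
k^*=\min\Big\{j\ge0:\ \sum_{i=0}^j\hat K^{j-i}(\epsilon_i-\epsilon_{i-1})\ge\Delta K^j\Big\},\qquad \min\emptyset=\infty .
\end{equation}
The sum in \eqref{eq:kstar} is $u_j$. Neither $\gamma$ nor the reward enters this rule.

\subsection{Algorithm}

Algorithm~\ref{alg} uses the length $k^*$ and keeps each prediction away from the ends of the reward range. When $R=\infty$, the clipping does nothing and $\eta^*=\eta_{k^*}$.

\begin{algorithm}[h]
\caption{Optimal branched rollout}\label{alg}
\begin{algorithmic}
\STATE Compute $w^*$ and $k^*$ from \eqref{eq:uv} and \eqref{eq:kstar}.
\FOR{each time $t\ge0$}
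\STATE Set $b_t=\min\big(R,\,L\sum_{j<t}w_j^*\big)$ and $m_t=[\nu_{t,k^*}(r_\pi)]_{R-b_t}$.
\ENDFOR
\STATE Output $\eta^*=\sum_t\gamma^tm_t$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

We first treat a rollout of arbitrary length, and then compare Algorithm~\ref{alg} with all other estimators. As in \citet{tan}, the results concern exact expectations, so sampling error is not included. The proofs are in Appendix~\ref{app:proof}. For a nonnegative sequence $w$, define
\[
\Phi_R(w)=\sum_{t\ge0}\gamma^t\min\Big(R,\,L\sum_{j<t}w_j\Big),
\qquad\text{so that}\qquad
\Phi_\infty(w)=\frac{\gamma L}{1-\gamma}\sum_{j\ge0}\gamma^jw_j .
\]

\begin{theorem}\label{thm:branch}
Let $\hat v_j=(\Delta+\epsilon_0)\hat K^j$. For every instance and every $k\in\{0,1,\dots,\infty\}$,
\[
|\eta-\eta_k|\le B_k:=\Phi_{2R}(w^k),\qquad
w_j^k=\begin{cases}\min(u_j,\,v_j+\hat v_j),&j<k,\\ v_j,&j\ge k,\end{cases}
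\]
where $\eta_k$ converges whenever $B_k<\infty$. If $R=\infty$, then $B_k$ is the supremum of $|\eta-\eta_k|$ over all instances in each of the following cases:
\begin{itemize}
\item[(a)] $\hat K_m=K_m$ and the profile is arbitrary. Instances with $\cS=\cA=\R$ suffice.
\item[(b)] The profile is constant and $\hat K_m\ge K_m$ is arbitrary.
\end{itemize}
\end{theorem}

Under the assumptions of \citet{tan} we have $u_j=\epsilon_mK^j$, and hence
\begin{equation}\label{eq:new}
B_k=\frac{K_r}{(1-\gamma)(1-\gamma K)}\Big[(\gamma K)^{k+1}\epsilon_\pi+\gamma K_\pi\big(1-(\gamma K)^k\big)\epsilon_m\Big].
\end{equation}
The policy-shift term is that of \eqref{eq:old} multiplied by $\gamma K^{k+1}$. The example for (b) satisfies their assumptions and attains \eqref{eq:new} for every $k$. Since \eqref{eq:new} is affine in $(\gamma K)^k$, it is monotone in $k$. Those assumptions alone therefore never favor an intermediate length.

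Next we allow any use of the model. An \emph{estimator} is a possibly randomized function of the constants, the profile, the tuple $(\cS,\cA,\mu_0,r,\pi,\pi_D,\hat p)$, and the law of the entire real trajectory under $\pi_D$. Such an estimator can generate any amount of real data from $\pi_D$ and can query the model anywhere.

\begin{theorem}\label{thm:minimax}
For all admissible constants and every profile,
\[
\inf_{\text{estimators }\tilde\eta}\ \sup_{\text{instances}}\ \E|\tilde\eta-\eta|\;=\;B^*:=\sum_{t\ge0}\gamma^t\min\Big(R,\ L\sum_{j<t}\min(u_j,v_j)\Big),
\]
and Algorithm~\ref{alg} attains the infimum. The lower bound already holds for deterministic instances on $\R^2$ with the maximum norm. If $R=\infty$ and $\hat K_m=K_m$, it also holds for instances with $\cS=\cA=\R$.
\end{theorem}

In MBRL the estimate is used to choose the next policy. The same quantity controls the loss of that choice.

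\begin{corollary}\label{cor:select}
Suppose $N\ge2$ candidate policies each satisfy (A1)--(A3). A candidate with the largest $\eta^*$ has true return within $2B^*$ of the best candidate. Every selection rule based on the same information has worst-case expected loss at least $2(1-1/N)B^*$.
\end{corollary}

Condition (A3) refers to states that the data may never visit. We now replace it by a condition on the validation error and on the continuity of the local error. Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, with $\omega(0)=0$.
\begin{itemize}
\item[(A3$'$)] There is a function $\bar e\ge e$ with $|\bar e(z)-\bar e(z')|\le\omega(d(z,z'))$ for all $z,z'\in\cS\times\cA$, and $(\rho_n\Pi_D)(\bar e)\le\epsilon_m$ for all $n$.
\end{itemize}
The case $\omega=0$ is the uniform error bound. For deterministic dynamics $f$ and model $\hat f$ in a normed space, one may take $\bar e=e$ and $\omega(x)=\lambda x$, where $\lambda$ is a Lipschitz constant of $f-\hat f$.

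\begin{theorem}\label{thm:val}
Let $\hat K_m=K_m$. Then (A1), (A2) and (A3$'$) imply (A3) with
\[
\epsilon_j=\epsilon_m+\omega\big(\epsilon_\pi(1+K+\dots+K^j)\big).
\]
The minimax error over this smaller class still equals $B^*$ for this profile, and Algorithm~\ref{alg} attains it.
\end{theorem}

The examples in the proof have Lipschitz $\pi_D$ and uniformly bounded policy shift. Taking $\omega=0$, the minimax error under exactly the assumptions of \citet{tan} is thus
\[
\frac{\gamma K_rK_\pi\,\min(\epsilon_m,K_m\epsilon_\pi)}{(1-\gamma)(1-\gamma K)} .
\]

\section{Examples}

We use the formulas to address two questions. (1) How long is the optimal rollout? (2) How much does it gain over the better of $k=0$ and $k=\infty$? The calculations are in Appendix~\ref{app:der}.

\textbf{Length of the rollout:} In Theorem~\ref{thm:val}, take $\omega(x)=\lambda x$ with $\lambda>0$. Then
\begin{equation}\label{eq:linear}
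k^*=\max\Big(0,\ \Big\lceil\frac{K_m\epsilon_\pi-\epsilon_m}{\lambda\epsilon_\pi}\Big\rceil-1\Big).
\end{equation}
For example, $\lambda=K_m/10$ and $\epsilon_m=\Delta/2$ give $k^*=4$. By (A1), the function $e$ is always $2K_m$-Lipschitz, so knowing only the validation error corresponds to $\lambda=2K_m$, where $k^*=0$. \citet{janner} observed that their bound based on validation error is optimized at $k=0$. In the Lipschitz setting this cannot be avoided: with that information alone, no use of the model improves the worst case.

\textbf{Comparison with the two extremes:} The gain depends on whether the model is as stable as the environment.

\begin{proposition}\label{prop:gain}
Let $R=\infty$.
\begin{itemize}
\item[(a)] If $\hat K=K$, then $\min(B_0,B_\infty)\le2B^*$ for every profile, and equality is possible.
\item[(b)] If $\gamma K<1<\gamma\hat K$ and $\epsilon_j\equiv\epsilon_m\in(0,\Delta]$, then $B_0\asymp L\Delta$ and $B_\infty=\infty$, while
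\[
k^*=\Big\lceil\frac{\ln(\Delta/\epsilon_m)}{\ln(\hat K/K)}\Big\rceil,\qquad
B^*\asymp L\,\Delta^{1-\beta}\epsilon_m^{\beta},\qquad
\beta=\frac{\ln(1/(\gamma K))}{\ln(\hat K/K)}\in(0,1).
\]
The implied constants depend only on $\gamma$, $K$ and $\hat K$.
\end{itemize}
\end{proposition}

By Theorem~\ref{thm:branch}, both parts compare actual worst-case errors. In (b), the gain from branching is unbounded as $\epsilon_m/\Delta\to0$.

\appendix

\section{Related work}\label{app:related}

The closest results are those of \citet{tan} and \citet{janner}. The latter also propose extrapolating the model error linearly in the policy shift, an idea that (A3$'$) makes into an assumption. \citet{hiraoka} refine the branched analysis, \citet{lai} add backward rollouts, and \citet{macura} stop a rollout when the model is uncertain. \citet{fan} treat branches of geometric length with averaged errors, including deterministic Lipschitz systems. \citet{zhang} choose an unroll length from bounds on the policy gradient error. To our knowledge, none of these works gives a matching lower bound for the choice of length.

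For full rollouts, \citet{asadi} prove the Lipschitz simulation bound and note that linear systems attain it. The case $k=\infty$ of \eqref{eq:new} is essentially their result. \citet{lobel} obtain the tight bound in total variation, and \citet{maran} obtain H\"older bounds on the effect of policy shift without contraction. \citet{dann} give Wasserstein guarantees under a coverage assumption, which we do not make.

\citet{gottesman} switch between real and simulated transitions so as to minimize a Lipschitz error bound, and \citet{opc} correct the model with real transitions. Our lower bound applies to such methods. \citet{tang} and \citet{khan} derive off-policy intervals from Lipschitz assumptions on values or mean outcomes. Their intervals adapt to the observed data, whereas our optimality is in the worst case.

Several of our tools are standard. Lemma~\ref{lem:basic} and the error recursion in Lemma~\ref{lem:ladder} belong to Wasserstein perturbation theory \citep{rudolf,asadi}, and a recursion with step-dependent errors appears in \citet[Lemma 1]{gottesman}. The lower bounds use Le Cam's two-point argument. What we add is the comparison of the costs $u_j$ and $v_j$, and the constructions showing that their minimum is unavoidable.

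\section{Proof}\label{app:proof}

We use the Kantorovich--Rubinstein formula $W(\mu,\nu)=\sup_f(\mu(f)-\nu(f))$, where $f$ ranges over $1$-Lipschitz functions \citep{villani}. Three lemmas prepare the upper bounds and three more give the constructions. The proofs of the theorems follow them.

\begin{lemma}\label{lem:basic}
If $Q$ is $c$-Lipschitz, then $W(\mu Q,\nu Q)\le cW(\mu,\nu)$. For any two kernels, $W(\mu Q,\mu Q')\le\int W(Q(x),Q'(x))\,d\mu(x)$.
\end{lemma}
\begin{proof}
If $f$ is $1$-Lipschitz, then $Qf$ is $c$-Lipschitz and $|Qf(x)-Q'f(x)|\le W(Q(x),Q'(x))$. Integrate and take the supremum over $f$.
\end{proof}

It follows that $P$, $\hat P$ and $r_\pi$ are Lipschitz with constants $K$, $\hat K$ and $L$. Also $W(\mu_{t+1},\mu_t)\le K^tW(\mu_1,\mu_0)$, so $\eta$ converges absolutely when $\gamma K<1$.

\begin{lemma}\label{lem:seq}
Let $\theta_j=u_j/v_j$, $\theta_{-1}=0$ and $c_j=\sum_{i<j}w_i^*$.
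\begin{itemize}
\item[(i)] The sequences $u_j/\hat K^j$ and $\theta_j$ are nondecreasing, and $w^{k^*}=w^*$.
\item[(ii)] $\sum_{i\le j}u_i=\hat K\sum_{i<j}u_i+\epsilon_j$ and $c_{j+1}\le\hat Kc_j+\epsilon_j$.
\item[(iii)] If $\hat K=K$, then $v_j(\theta_j-\theta_{j-1})=\epsilon_j-\epsilon_{j-1}$.
\end{itemize}
\end{lemma}
\begin{proof}
Monotonicity follows from $u_j\ge\hat Ku_{j-1}\ge Ku_{j-1}$. Thus $u_j<v_j$ for $j<k^*$ and $u_j\ge v_j$ for $j\ge k^*$, which gives (i). Summing the recursion \eqref{eq:uv} gives the identity in (ii).

For the inequality, put $w^*_{-1}=0$. It suffices to show $w_i^*-\hat Kw_{i-1}^*\le\epsilon_i-\epsilon_{i-1}$ and sum over $i\le j$. If $w^*_{i-1}=u_{i-1}$, this follows from $w_i^*\le u_i$. Otherwise $w_i^*\le v_i\le\hat Kv_{i-1}=\hat Kw^*_{i-1}$, and the left side is nonpositive. Finally, (iii) restates \eqref{eq:uv}.
\end{proof}

The next lemma compares branches that end at the same time but leave the data at different times.

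\begin{lemma}\label{lem:ladder}
Fix $t$, and let $x_j=\rho_{t-j}P^j$ and $y_j=\rho_{t-j}\hat P^j$ for $0\le j\le t$. Then
\[
W(x_j,x_{j+1})\le v_j,\quad W(y_j,y_{j+1})\le\hat v_j\quad(j<t),\qquad W(x_j,y_j)\le\sum_{i<j}u_i\quad(j\le t).
\]
\end{lemma}
\begin{proof}
For every $n$, Lemma~\ref{lem:basic} with (A2) and (A3) gives
\[
W(\rho_{n+1},\rho_nP)\le K_mW(\rho_n\Pi_D,\rho_n\Pi)\le\Delta,\qquad W(\rho_nP,\rho_n\hat P)\le\epsilon_0 .
\]
Hence $W(\rho_{n+1},\rho_n\hat P)\le\Delta+\epsilon_0$. Take $n=t-j-1$ and apply $P^j$ or $\hat P^j$ to obtain the first two claims.

For the third, take $n=t-j$ and $D_i=W(\rho_nP^i,\rho_n\hat P^i)$. Then $D_0=0$ and
\[
D_{i+1}\le W(\rho_nP^iP,\rho_nP^i\hat P)+W(\rho_nP^i\hat P,\rho_n\hat P^i\hat P)\le\epsilon_i+\hat KD_i .
\]
Induction and Lemma~\ref{lem:seq}(ii) give $D_j\le\sum_{i<j}u_i$.
\end{proof}

Call two instances \emph{indistinguishable} if they differ only in $p$ and have the same trajectory law under $\pi_D$. Every estimator has the same distribution on both. If their returns are $b$ and $-b$, then $\E|\tilde\eta-b|+\E|\tilde\eta+b|\ge2b$, so the error is at least $b$ on one of them.

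\begin{lemma}\label{lem:plane}
Let $N\ge1$ and $\cS=\cA=\R^N\times\R$, with norm $\max(\|x\|_1,|y|)$. There are deterministic $\mu_0,\pi_D,\hat p$, a reward $r$, deterministic policies $\pi_1,\dots,\pi_N$, and deterministic environments $p_\sigma$ for $\sigma\in\{-1,1\}^N$ with the following properties. Every pair $(\pi_i,p_\sigma)$ gives an instance with return $\sigma_iB^*$, and the trajectory under $\pi_D$ does not depend on $\sigma$.
\end{lemma}
\begin{proof}
Let $d_t=\sum_{j<t}v_j$, so that $d_{t+1}=Kd_t+\Delta$. Define $C:\R\to[0,\infty)$ by interpolating the values $C(d_t)=c_t$ linearly. Put $C=0$ on $(-\infty,0]$, and continue $C$ as a constant beyond $\sup_td_t$ if this is finite. The slopes are $w_t^*/v_t\in[0,1]$, so $C$ is $1$-Lipschitz. Therefore
\[
G_\sigma(x)=\sum_i\sigma_iC(x_i),\qquad G(x)=\sum_iC(x_i)
\]
are $1$-Lipschitz for $\|\cdot\|_1$.

Start at the origin. Let $\pi_D(s)=K_\pi s$ and $\pi_i(s)=K_\pi s+(\epsilon_\pi\mathbf e_i,0)$, where $\mathbf e_i$ is the $i$th unit vector. For an action $a=(x,y)$, define the true next state, the predicted next state and the reward by
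\[
f_\sigma(a)=\big(K_mx,\ G_\sigma(K_mx)\big),\qquad
\hat f(a)=\big(K_mx,\ [\hat K_my]_{G(K_mx)}\big),\qquad r(a)=[K_ry]_R .
\]
Maxima and minima preserve a common Lipschitz constant, so (A1) holds. Condition (A2) holds with equality. Under $\pi_D$ the state stays at the origin for every $\sigma$.

Under $\pi_i$, induction shows that the state after $j$ steps is $(d_j\mathbf e_i,\sigma_ic_j)$. From there the model predicts $(d_{j+1}\mathbf e_i,\sigma_i\min(\hat Kc_j,c_{j+1}))$. Its error is $\max(0,c_{j+1}-\hat Kc_j)$, which is at most $\epsilon_j$ by Lemma~\ref{lem:seq}(ii). This proves (A3). The reward at time $t$ is $\sigma_i\min(R,Lc_t)$, so the return is $\sigma_iB^*$.
\end{proof}

On the real line, a random sign takes the place of the last coordinate. Rare restarts keep the effects of different time steps apart.

\begin{lemma}\label{lem:line}
Let $\hat K_m=K_m$ and $R=\infty$, and consider instances with $\cS=\cA=\R$. For every $k$, there are such instances with $\eta-\eta_k$ arbitrarily close to $B_k$. There are also indistinguishable pairs with returns $\pm b$, where $b$ is arbitrarily close to $B^*$.
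\end{lemma}
\begin{proof}
\emph{Geometry.} Fix $q\in(0,1)$ and $\kappa\in(0,K)$ with $\kappa\ne1$. Put
\[
\kappa_m=\kappa/K_\pi<K_m,\qquad H=\epsilon_\pi/q,\qquad h=1+\theta_0,\qquad \tau=|1-\kappa|/(1+\kappa).
\]
Choose $M$ so large that $M\tau\ge2h$ and $\kappa_m(1+2h/(M\tau-h))\le K_m$. For $j\ge0$ and $|x|\le h$, we say that the action $H\kappa^j(M+x)$ has \emph{age} $j$ and \emph{coordinate} $x$. Give the action $0$ age $\infty$, with $\kappa^\infty=0$. Since $|\kappa^i-\kappa^j|\ge\tau(\kappa^i+\kappa^j)$ for $i\ne j$, actions of different ages $i,j$ satisfy
\begin{equation}\label{eq:gap}
|a-a'|\ge H(\kappa^i+\kappa^j)(M\tau-h).
\end{equation}

Given $1$-Lipschitz maps $T_j:[-h,h]\to[-h,h]$, define
\[
F(0)=0,\qquad F\big(H\kappa^j(M+x)\big)=\kappa_mH\kappa^j\big(M+T_j(x)\big).
\]
On actions of age $j$, the map $F$ is $\kappa_m$-Lipschitz and $|F(a)-\kappa_ma|\le2h\kappa_mH\kappa^j$. By \eqref{eq:gap} and the choice of $M$, it is $K_m$-Lipschitz on its whole domain. Extend it to $\R$ by $a\mapsto\inf_{a'}(F(a')+K_m|a-a'|)$, which keeps this constant \citep{mcshane}. The infimum may be taken over a countable dense set, so the extension is measurable in $(T_j)$. A random sequence $(T_j)$, drawn afresh at each step, thus defines a $K_m$-Lipschitz kernel.

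Next, given $1$-Lipschitz functions $g_j$ with $g_j(0)=0$, assign reward $K_rH\kappa^{j+1}g_j(x)$ to the action of age $j+1$ and coordinate $x$. Assign reward $0$ at ages $0$ and $\infty$. By \eqref{eq:gap} this reward is $K_r$-Lipschitz, and we extend it in the same way.

\emph{Policies.} Start at $0$. With probability $1-q$, both policies play $K_\pi s$. With probability $q$ they \emph{restart}: $\pi_D$ plays $HM$ and $\pi$ plays $H(M+1)$. Then $\Pi$ is $K_\pi$-Lipschitz and the policy shift is at most $qH=\epsilon_\pi$. Unless a restart occurs, an action of age $j$ and coordinate $x$ is followed by one of age $j+1$ and coordinate $T_j(x)$.

\emph{Dynamics.} Take a nondecreasing sequence $\phi_j\in[-1,1]$, and draw the true maps independently as follows. Let $T_0(x)=\pm x$, with a sign of mean $\phi_0$. For $j\ge1$, let $T_j(x)=|x|$ with probability $(\phi_j-\phi_{j-1})/(1-\phi_{j-1})$, reading $0/0$ as $0$, and let $T_j(x)=x$ otherwise. After a restart by $\pi_D$, the coordinate stays $0$. After a restart by $\pi$, the coordinate at age $j+1$ lies in $\{-1,1\}$ and has mean $\phi_j$, by induction.

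The model uses $\hat T_j(x)=x$ for $j\ge1$, and a map $\hat T_0$ specified below. Let $e_0$ be the Wasserstein distance between the laws of $T_0(1)$ and $\hat T_0(1)$. Suppose that
\begin{equation}\label{eq:budget}
e_0\le\theta_0,\qquad \phi_j-\phi_{j-1}\le\theta_j-\theta_{j-1}\quad(j\ge1).
\end{equation}
Under $\rho_nP^j\Pi$, each age $i\le j$ has probability at most $q$ and comes from a restart by $\pi$. Every other action is $0$, or has positive age and coordinate $0$, and there the model is exact. For $1\le i\le j$, we have $\E|T_i(x)-x|=\phi_i-\phi_{i-1}$, because $T_i(x)\ge x$. Since $q\kappa_mH\kappa^i\le v_i$, Lemma~\ref{lem:seq}(iii) gives
\[
(\rho_nP^j\Pi)(e)\le v_0e_0+\sum_{i=1}^jv_i(\phi_i-\phi_{i-1})\le\epsilon_j .
\]
So \eqref{eq:budget} yields an instance.

For $0\le j<t$, the action at time $t$ has age $j+1$ with probability $q(1-q)^{j+1}$, in both the true and the branched process. With $\zeta=(1-q)\kappa/K$, this event contributes
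\begin{equation}\label{eq:contrib}
\zeta^{j+1}Lv_j\,\E[g_j(x)\mid\text{age }j+1]
\end{equation}
to the mean reward. We can make $\zeta<1$ arbitrarily close to $1$.

\emph{First claim.} Take $\hat T_0\equiv-h$ and $\phi_j=\min(\theta_j-h,1)$. Then $\phi_0=-1$ and $e_0=\theta_0$, so \eqref{eq:budget} holds. Let $g_j(x)=x$ for $j<k$ and $g_j(x)=|x|$ for $j\ge k$. Condition on age $j+1$ at time $t$.

If $j<k$, the restart lies in the model part of the branched process, whose coordinate is then $-h$. The true mean of $g_j$ exceeds the branched mean by $\phi_j+h=\min(\theta_j,2+\theta_0)=w_j^k/v_j$. If $j\ge k$, the restart in the branched process was made by $\pi_D$, so its coordinate is $0$. The difference is then $1=w_j^k/v_j$. By \eqref{eq:contrib},
\[
\eta-\eta_k=\sum_t\gamma^tL\sum_{j<t}\zeta^{j+1}w_j^k .
\]
This tends to $B_k$ as $\zeta\uparrow1$, by monotone convergence.

\emph{Second claim.} Take $\hat T_0(x)=\pm x$ with a fair sign, $\phi_j=\min(\theta_j,1)$ and $g_j(x)=x$. Then $e_0=\phi_0$, so \eqref{eq:budget} holds. The return is $b=\sum_t\gamma^tL\sum_{j<t}\zeta^{j+1}w_j^*$, which tends to $B^*$. In a second environment, replace $T_0$ by $-T_0$ and the maps $|x|$ by $-|x|$. By symmetry this is an instance with the same model and with return $-b$. Under $\pi_D$ the coordinate is always $0$, so the two instances are indistinguishable.
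\end{proof}

Condition (A3$'$) requires control of the error at every point. For this we keep a separate coordinate for each age. Write $\Gamma_j=\sum_{i<j}K^i$.

\begin{lemma}\label{lem:product}
Let $\hat K_m=K_m$ and $\epsilon_j=\epsilon_m+\omega(\epsilon_\pi\Gamma_{j+1})$. There are two indistinguishable deterministic systems satisfying (A1), (A2) and (A3$'$), with returns $\pm B^*$.
\end{lemma}
\begin{proof}
Let $X=[-1,1]\cup\{o\}$, with the usual metric on $[-1,1]$ and an extra point $o$ at distance $1$ from every other point. For sequences in $X$, let $D(x,x')=\sum_{j\ge0}K^jd(x_j,x_j')$. Let $\Sigma$ be the set of sequences at finite distance from $\mathbf o=(o,o,\dots)$. As a weighted $\ell_1$-sum of compact spaces, it is complete and separable. Take $\cS=(\Sigma,\Delta D)$ and $\cA=(\Sigma,\epsilon_\pi D)$, start at $\mathbf o$, and set
\[
\pi_D(s)=(o,s_0,s_1,\dots),\qquad \pi(s)=(0,s_0,s_1,\dots).
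\]
Both policies have Lipschitz constant $\epsilon_\pi K/\Delta=K_\pi$, and their distance is $\epsilon_\pi$ at every state.

Put $\phi_j=\min(\theta_j,1)$ for $j\ge-1$. For $\sigma=\pm1$, define $1$-Lipschitz maps of $X$ by
\[
T_j^\sigma(o)=o,\qquad T_j^\sigma(x)=[x+\sigma(\phi_j-\phi_{j-1})]_1 .
\]
The true next state is $(T_j^\sigma(a_j))_j$, and the predicted next state is $a$. Both maps have Lipschitz constant at most $\Delta/\epsilon_\pi=K_m$. Let $g(o)=0$ and $g(x)=x$ on $[-1,1]$. This function is $1$-Lipschitz, so $r(a)=[K_r\epsilon_\pi\sum_jK^jg(a_j)]_R$ is $K_r$-Lipschitz. Under $\pi_D$, both systems stay at $\mathbf o$.

To check (A3$'$), let $J=\{j:a_j\ne o\}$. By Lemma~\ref{lem:seq}(iii),
\begin{align*}
e(s,a)\le\sum_{j\in J}v_j(\phi_j-\phi_{j-1})
&\le\epsilon_m+\sum_{j\in J}\big(\omega(\epsilon_\pi\Gamma_{j+1})-\omega(\epsilon_\pi\Gamma_j)\big)\\
&\le\epsilon_m+\omega\Big(\epsilon_\pi\sum_{j\in J}K^j\Big)=:\bar e(s,a).
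\end{align*}
For the last inequality, slide the intervals $[\epsilon_\pi\Gamma_j,\epsilon_\pi\Gamma_{j+1}]$, $j\in J$, to the left until they are adjacent and start at $0$. By concavity, this does not decrease any increment of $\omega$. Now $\bar e(s,a)=\epsilon_m+\omega(d_{\cA}(a,\mathbf o))$. This function equals $\epsilon_m$ on the data, and it has modulus $\omega$ because $\omega$ is nondecreasing and subadditive.

Under $\pi$, the state at time $t$ is $(\sigma\phi_0,\dots,\sigma\phi_{t-1},o,\dots)$. Since $K_r\epsilon_\pi K^{j+1}\phi_j=Lw_j^*$, the reward is $\sigma\min(R,Lc_t)$. The return is therefore $\sigma B^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:branch}]
Let $m$ be the first index with $u_m>v_m+\hat v_m$, or $\infty$ if there is none. The ratio $u_j/\hat K^j$ is nondecreasing and $(v_j+\hat v_j)/\hat K^j$ is nonincreasing, so the same inequality holds for all $j\ge m$. Fix $t$, and put $l=\min(k,t)$ and $i=\min(m,l)$. In Lemma~\ref{lem:ladder} we have $y_l=\nu_{t,k}$ and $x_t=\mu_t$. Hence
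\begin{equation}\label{eq:time}
\begin{split}
W(\nu_{t,k},\mu_t)&\le W(y_l,y_i)+W(y_i,x_i)+W(x_i,x_t)\\
&\le\sum_{i\le j<l}\hat v_j+\sum_{j<i}u_j+\sum_{i\le j<t}v_j=\sum_{j<t}w_j^k .
\end{split}
\end{equation}
The mean rewards at time $t$ thus differ by at most $\min(2R,L\sum_{j<t}w_j^k)$. Summing with weights $\gamma^t$ proves the bound and the convergence claim. Case (a) is Lemma~\ref{lem:line}.

For (b), let $\epsilon_j\equiv\epsilon_m$ and take $\cS=\cA=\R^2$ with the $\ell_1$ norm. Start at the origin, with $\pi_D(s)=K_\pi s$ and $\pi(s)=K_\pi s+(\epsilon_\pi,0)$. Let the dynamics, model and reward be
\[
f(a)=K_ma,\qquad \hat f(a)=(K_ma_1,\ \hat K_ma_2+\epsilon_m),\qquad r(a)=K_r(a_1-a_2).
\]
Every real trajectory has $a_2=0$, where the model error is $\epsilon_m$. If $\hat K_m=K_m$, the error is $\epsilon_m$ everywhere. At time $t$, the true state is $(\sum_{j<t}v_j,0)$ and the branched state is $(\sum_{j<l}v_j,\sum_{j<l}u_j)$, where $u_j=\epsilon_m\hat K^j\le\hat v_j$. The rewards differ by exactly $L\sum_{j<t}w_j^k$. So $\eta-\eta_k=B_k$, including when this is infinite.
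\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Let $\alpha=\mu_t(r_\pi)\in[-R,R]$ and $\hat\alpha=\nu_{t,k^*}(r_\pi)$. We claim that $|m_t-\alpha|\le b_t$. If $b_t=R$, then $m_t=0$ and the claim is clear. Otherwise, \eqref{eq:time} and Lemma~\ref{lem:seq}(i) give $|\hat\alpha-\alpha|\le b_t$, which is the claim if no clipping occurs. If $\hat\alpha>R-b_t$, then $m_t=R-b_t$ and $\alpha\in[R-2b_t,R]$, so the claim holds. Clipping from below is symmetric.

Summing over $t$ gives $|\eta^*-\eta|\le B^*$. The lower bounds follow from the indistinguishable pairs in Lemma~\ref{lem:plane} with $N=1$ and in Lemma~\ref{lem:line}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:select}]
Each estimate is within $B^*$ of the true return, which gives the upper bound. For the lower bound, use Lemma~\ref{lem:plane} with one uniformly chosen entry of $\sigma$ equal to $1$ and the others equal to $-1$. The input of the rule is independent of $\sigma$. It therefore misses the best policy with probability $1-1/N$, and then loses $2B^*$.
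\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:val}]
The first inequality of Lemma~\ref{lem:ladder} uses only (A1) and (A2). It gives $W(\rho_nP^j,\rho_{n+j})\le\Delta\Gamma_j$. By Lemma~\ref{lem:basic},
\[
W(\rho_nP^j\Pi,\ \rho_{n+j}\Pi_D)\le K_\pi\Delta\Gamma_j+\epsilon_\pi=\epsilon_\pi\Gamma_{j+1}.
\]
Let $(Z,Z')$ be an optimal coupling of these two laws. Jensen's inequality gives
\[
\E e(Z)\le\E\bar e(Z')+\E\,\omega(d(Z,Z'))\le\epsilon_m+\omega(\epsilon_\pi\Gamma_{j+1}),
\]
which is (A3). Theorem~\ref{thm:minimax} now gives the upper bound, and Lemma~\ref{lem:product} gives the lower bound.
\end{proof}

\section{Derivation}\label{app:der}

For $\omega(x)=\lambda x$, the profile has $\epsilon_0=\epsilon_m+\lambda\epsilon_\pi$ and $\epsilon_j-\epsilon_{j-1}=\lambda\epsilon_\pi K^j$ for $j\ge1$. Hence $u_j=K^j(\epsilon_m+(j+1)\lambda\epsilon_\pi)$, and solving $u_j\ge v_j$ gives \eqref{eq:linear}.

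\begin{proof}[Proof of Proposition~\ref{prop:gain}]
(a) Let $J$ be a random index with $\Pr(J=j)=(1-\gamma K)(\gamma K)^j$. Then
\[
B^*/B_0=\E\min(\theta_J,1),\qquad B_\infty/B_0=\E\min(\theta_J,2+\theta_0).
\]
Put $\xi=\Pr(\theta_J>1)$. If $\xi\ge1/2$, then $B^*\ge B_0/2$. Otherwise, since $\theta_J\ge\theta_0$,
\[
(B_\infty-B^*)/B_0\le\xi(1+\theta_0)\le\xi+(1-\xi)\theta_0\le B^*/B_0 .
\]
For equality, take $\gamma K=1/2$, $\epsilon_0=0$ and $\epsilon_j=2\Delta K$ for $j\ge1$. Then $\theta_0=0$ and $\theta_j=2$ for $j\ge1$, so $B_0=B_\infty=2B^*$.

(b) Here $u_j=\epsilon_m\hat K^j$, which gives the statements about $B_0$, $B_\infty$ and $k^*$. Let $x=\ln(\Delta/\epsilon_m)/\ln(\hat K/K)$. Then
\[
\sum_j\gamma^jw_j^*=\Delta(\gamma K)^x\Big[\sum_{0\le j<x}(\gamma\hat K)^{j-x}+\sum_{j\ge x}(\gamma K)^{j-x}\Big].
\]
The bracket lies between $\gamma K$ and $\gamma\hat K/(\gamma\hat K-1)+1/(1-\gamma K)$. Finally, $(\gamma K)^x=(\epsilon_m/\Delta)^\beta$.
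\end{proof}

\end{document}
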